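\documentclass[twocolumn,amsmath,amssymb,pre]{revtex4}
\newcommand{\gm}[1]{\langle #1\rangle}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Counting the bits behind the resolution limit of the map equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A community detection method with a resolution limit can join two well-separated modules merely because the network around them is large. Kawamoto and Rosvall estimated that the map equation joins two modules of $l$ internal links once the number of links between all modules exceeds about $4^{l}/(l+1)$. They reached this estimate by expanding the objective function and approximating its terms. We give a short, exact proof that works directly on the codebooks. Merging two equal modules costs one bit for each step along their internal links, and it saves the exit and entry codewords on the link that joins them. Comparing the cost with the saving gives a necessary and sufficient condition for merging. The condition holds for all module and network sizes and implies the known estimates, including their constants. The same count applies to the hierarchical map equation.
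\end{abstract}

\maketitle

\section{Introduction}
Many community detection methods choose a partition of a network by optimizing a single global objective function. Whether such a method separates two small modules can then depend on distant parts of the network. Fortunato and Barth\'elemy \cite{FB} exposed this resolution limit for modularity by asking when the merger of two modules improves the objective. For the map equation \cite{RB08}, which measures the description length of a random walk, Kawamoto and Rosvall \cite{KR} found that the answer is governed by the \textit{cut size} $C$, the number of links between different modules.

Their result concerns two modules that are joined by one link, each with $l$ internal links and $h$ links to the rest of the network. For large $C$ and large $l+h$, the map equation favors the merger when
\begin{align}
C&\gtrsim \frac{8}{\e^{2}}\,\frac{4^{l}}{l+1} &&(h=1), \label{KR1}\\
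C&\gtrsim \frac{(h+1)^{2}\,4^{l}}{2(l+h)} &&(h\gg1), \label{KR2}
\end{align}
and the same conditions suffice for smaller modules. These are Eqs.~(14) and (15) of Ref.~\cite{KR}, where the factor $8/\e^{2}\simeq1.08$ is noted and then dropped.

The derivation in Ref.~\cite{KR} expands the entropies into terms of the form $x\log x$, rewrites them in link counts, and splits the change into a global part and a local part with six terms. It then approximates in turn for large $C$, large $l+h$, and large $h$. The reduction to modules of equal size is stated without proof. Later work has applied the merger test to a single-trajectory variant of the map equation \cite{K22}, and has estimated the optimal number of modules by differentiating the expanded formula \cite{SL}.

Here we show that neither the expansion nor the approximations are needed. To see the idea, think of two equally busy towns connected by one bridge. If they are declared to be one town, every street name needs one more bit to say on which side it lies. In return, a traveler on the bridge no longer has to announce a departure and an arrival. The first effect costs $4l$ bits and the second saves roughly $2\log_{2}C$ bits, which is why $4^{l}$ is compared with $C$. In Sec.~\ref{limit} we carry out this count exactly.

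The merger test comes from Refs.~\cite{FB,KR}. Our tools are the grouping property of entropy \cite{Shannon} and the standard fact that the marginal cost of using a codeword is its length. The latter appears for the map equation, as a derivative with respect to the cut of a module, in Eq.~(15) of Ref.~\cite{SL}. We derive everything we use from the definition.

\section{The map equation}
Consider an undirected, unweighted network with node degrees $k_{\alpha}$ and total degree $K$. In a partition $\mathsf M$, let module $i$ have $l_{i}$ internal links and $o_{i}$ links to other modules. A stationary random walker visits node $\alpha$ at rate $k_{\alpha}/K$, and both enters and exits module $i$ at rate $o_{i}/K$. We multiply all rates by $K$ and call the results \textit{counts}, as if each link were traversed once in each direction.

The walk is described with two kinds of codebooks \cite{RB08}. The codebook of module $i$ has a codeword of count $k_{\alpha}$ for each of its nodes and an exit codeword of count $o_{i}$. Its total count is
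\begin{align}
X_{i}=2(l_{i}+o_{i}).
\end{align}
The index codebook has an entry codeword of count $o_{i}$ for each module, and its total is $2C$.

In a codebook with total $X$, a codeword of count $x$ is assigned the length $\log(X/x)$, where $\log$ has base $2$. The cost of the codebook is therefore
\begin{align}
S(x_{1},\dots,x_{n})=\sum_{j}x_{j}\log\frac{X}{x_{j}},\qquad X=\sum_{j}x_{j}, \label{S}
\end{align}
with zero counts contributing nothing. The map equation $L(\mathsf M)$ is defined as the sum over codebooks of rate of use times entropy, that is,
\begin{align}
K L(\mathsf M)=\sum_{\text{codebooks}}S. \label{map}
\end{align}
Since $S=X\log X-\sum_{j}x_{j}\log x_{j}$, the marginal cost of a codeword equals its length:
\begin{align}
\frac{\partial S}{\partial x_{j}}=\log\frac{X}{x_{j}}. \label{marginal}
\end{align}

\section{The resolution limit of the two-level map equation}\label{limit}
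Let a partition $\mathsf A$ with cut size $C$ contain two modules $\mathcal M_{1}$ and $\mathcal M_{2}$ joined by one link. Each has $l$ internal links and $h\ge1$ further links to the rest of the network, which is arbitrary and may be partitioned in any way. Let $\mathsf B$ be the partition in which the two are merged, and put $D=K[L(\mathsf B)-L(\mathsf A)]$. We turn the codebooks of $\mathsf A$ into those of $\mathsf B$ in three steps.

\textit{1. Pool the two module codebooks.} Each has total $2(l+h+1)$. Pooling doubles the total, so each of their codewords becomes one bit longer. This costs $4(l+h+1)$ bits.

\textit{2. Fuse the two exit codewords, and fuse the two entry codewords.} Each of the four has count $h+1$. Fusing doubles the count and preserves the total, so each becomes one bit shorter. This saves $4(h+1)$ bits, leaving a net cost of $4l$.

\textit{3. Stop announcing the joining link.} Its two traversals are no longer exits or entries. We therefore give the two fused codewords the count $2(h+t)$ and lower $t$ from $1$ to $0$. Along the way, their codebooks have totals $2(2l+2h+1+t)$ and $2(C-1+t)$. By Eq.~(\ref{marginal}), the saving is
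\begin{align*}
2\int_{0}^{1}\left[\log\frac{2l+2h+1+t}{h+t}+\log\frac{C-1+t}{h+t}\right]dt .
\end{align*}

These are now the codebooks of $\mathsf B$. Write $\gm{x}=\exp\int_{0}^{1}\ln(x+t)\,dt$ for the geometric mean of the interval $[x,x+1]$, so that
\begin{align}
x<\gm{x}<x+1,\qquad \gm{1}=4/\e. \label{mean}
\end{align}
The three steps add up to
\begin{align}
D=4l-2\log\frac{\gm{2l+2h+1}\gm{C-1}}{\gm{h}^{2}}. \label{exact}
\end{align}

Next, let the two modules have any sizes $l_{1},l_{2}\le l$, and regard $D$ as a function of the counts. The merged codebook has total $X_{12}=X_{1}+X_{2}-2$, which exceeds both $X_{1}$ and $X_{2}$. For a node $\alpha$ in $\mathcal M_{i}$, Eq.~(\ref{marginal}) gives
\begin{align}
\frac{\partial D}{\partial k_{\alpha}}=\log\frac{X_{12}}{k_{\alpha}}-\log\frac{X_{i}}{k_{\alpha}}>0. \label{mono}
\end{align}
Raise the node counts until $X_{1}=X_{2}=2(l+h+1)$. This can only increase $D$, and the three steps, which use nothing but counts, then apply. Hence $D$ is at most the right-hand side of Eq.~(\ref{exact}). We have proved the resolution limit in the following exact form.

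\medskip
\noindent\textbf{Theorem.} \textit{In a partition with cut size $C$, let two modules be joined by one link, and let each have $l$ internal links and $h\ge1$ links to the rest of the network. Merging them lowers the map equation if and only if}
\begin{align}
\gm{C-1}>T,\qquad T=\frac{4^{l}\,\gm{h}^{2}}{\gm{2l+2h+1}}. \label{criterion}
\end{align}
\textit{The condition remains sufficient if each module has at most $l$ internal links. In particular, a partition that contains such a pair and satisfies Eq.~(\ref{criterion}) is not optimal.}
\medskip

The estimates of Kawamoto and Rosvall can be read off with Eq.~(\ref{mean}). Two modules of size $l$ stay apart if $C\le T$ and merge if $C\ge T+1$, where
\begin{align}
\frac{8}{\e^{2}}\frac{4^{l}}{l+2}&<T<\frac{8}{\e^{2}}\frac{4^{l}}{l+1} &&(h=1), \label{B1}\\
\frac{h^{2}\,4^{l}}{2(l+h+1)}&<T<\frac{(h+1)^{2}\,4^{l}}{2(l+h)} &&(h\ge1). \label{B2}
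\end{align}
The upper bounds are precisely the expressions in Eqs.~(\ref{KR1}) and (\ref{KR2}). The lower bounds show that they are sharp as $l\to\infty$ and as $h\to\infty$, respectively. The rest of the network enters only through $C$, and the total number of links plays no role.

The count does not depend on symmetry. For arbitrary modules, pooling lengthens the codewords of $\mathcal M_{i}$ by $\log[(X_{1}+X_{2})/X_{i}]$, and fusing shortens its exit and entry codewords by $\log[(o_{1}+o_{2})/o_{i}]$. With $\delta$ joining links, the three steps thus give
\begin{align}
D={}&S(X_{1},X_{2})-2S(o_{1},o_{2})\nonumber\\
&-\int_{0}^{2\delta}\log\frac{(X_{1}+X_{2}-u)(2C-u)}{(o_{1}+o_{2}-u)^{2}}\,du. \label{general}
\end{align}

The examples discussed in Ref.~\cite{KR} follow directly. First, unlinked modules with $l_{1},l_{2}>0$ never merge. Indeed, $D=S(X_{1},X_{2})-S(2o_{1},2o_{2})$ is positive by Eq.~(\ref{marginal}), because $X_{i}>2o_{i}$. Second, if the rest of the network in the theorem is a single module, then $C-1=2h$. The two fractions in step 3 are then at most $2l+3$ and $2$, and since $2(2l+3)<4^{l}$ for $l\ge2$, such modules stay apart for every $h$. Third, a ring of $m\ge3$ cliques joined by single links has $h=1$ and $C=m$. For triangles, $T\simeq14.59$ and $\gm{14}<14.5$, so merging two neighbors pays exactly when $m\ge16$.

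\section{The resolution limit with nested modules}\label{nested}
The hierarchical map equation \cite{RB11} allows a module to be divided into submodules, to any depth. The finest modules have the same codebooks as before. The codebook of a divided module consists of its own exit codeword and one entry codeword for each submodule. Each of these has as its count the number of links leaving the module it names. The whole network is the top module and has no exit. The description length is again given by Eq.~(\ref{map}).

Merging two finest modules with the same parent changes only their own codebooks and that of the parent. The three steps are therefore unchanged, with the parent's codebook in place of the index codebook. Equations~(\ref{exact})--(\ref{general}) hold with $2C$ equal to the total of that codebook. In other words, $C$ is now the number of links between the submodules of the parent plus the number of links leaving it. This is the exact form of the observation in Ref.~\cite{KR} that the hierarchical resolution limit is set by the enclosing module alone.

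Kawamoto and Rosvall also argued, by a continuous optimization over symmetric hierarchies, that the hierarchical map equation resolves a ring of cliques of any length. In the Appendix we use the count above to prove this among all hierarchies that leave the cliques intact.

\section{Conclusion}
The resolution limit of the map equation follows from three edits to its codebooks. The exponential $4^{l}$ comes from one extra bit on each of $4l$ internal steps. The cut size comes from the entry codeword that the merger saves, and the denominator $l+1$ comes from the exit codeword. Because the count is exact, it fixes the threshold at every size, and it applies equally inside a hierarchy. As in Ref.~\cite{KR}, the criterion decides between two given partitions. When it rejects a merger, some other change may still shorten the description.

\section*{APPENDIX: A RING OF CLIQUES}
Consider a ring of $m\ge3$ cliques with $l\ge3$ links each, in which neighbors are joined by single links. Take any hierarchy whose finest modules are unions of whole cliques, and suppose that a finest module $\mathcal M$ contains more than one clique. We construct a shorter description in each of the three possible cases.

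If $\mathcal M$ is disconnected, replace it by two modules with the same parent, namely one component and the remainder. This shortens the description by the first example after Eq.~(\ref{general}).

If $\mathcal M$ is a proper arc of the ring, divide it into two shorter arcs, make these its submodules, and call the new hierarchy $\mathsf A$. The codebook of $\mathcal M$ now has counts $(2,2,2)$, so $C=3$. Both submodules have $h=1$ and at least three internal links. By Eqs.~(\ref{exact}) and (\ref{mono}), merging them again costs $D$ bits, with
\begin{align*}
2^{D/2}\ge\frac{4^{3}\gm{1}^{2}}{\gm{9}\gm{2}}>\frac{1024}{30\,\e^{2}}>4,
\end{align*}
so $D>4$. The merger returns the original codebooks together with one redundant codebook, which has counts $(2,2)$ and costs $4$ bits. Thus $\mathsf A$ is shorter than the original hierarchy by $D-4>0$ bits.

If $\mathcal M$ is the whole ring, divide it into the $m$ cliques. Splitting its codebook into $m$ equal parts saves $\log m$ bits on each of the $2m(l+1)$ node visits. The new index codebook costs $2m\log m$. Adding an exit codeword of count $2$ to a clique's codebook costs
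\begin{align*}
2\log(l+2)+2(l+1)\log\frac{l+2}{l+1}<2\log[\e(l+2)].
\end{align*}
The net saving exceeds $2m\log\{m^{l}/[\e(l+2)]\}$, which is positive for $m,l\ge3$.

Consequently, every hierarchy that is optimal among those leaving the cliques intact has the individual cliques as its finest modules.

\end{document}
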